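# On the Cost of Relaxing and Tightening the Weak Test-Once Property

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision graph has the *weak test-once property* if each repeated test of a feature splits exactly the states that the previous test left open. Darwiche and Ji showed that such graphs have linear-size, monotone, ∨-decomposable complete reasons, whose shortest necessary reasons can be enumerated efficiently. We prove lower bounds on both sides of this property.

We first relax it to the requirement that every path be followed by some instance. A complete reason can then need an exponential ∨-decomposable NNF, even for threshold tests on features with three states. With at most $d\ge3$ states per feature, a shortest necessary reason can be approximated within a factor $d-1$, and every smaller constant factor is NP-hard.

Our main result concerns tightening the property. For every constant $k$, there are weak test-once decision trees of size $s$, over $n$ nominal features with polynomially many states, for which every equivalent decision graph that makes at most $kn$ tests per instance has size $s^{\Omega(\log s)}$. We assume nothing about the order of the tests or about how often one feature is tested. This separates the analogues of P and NP ∩ coNP for general multiway branching programs of linear length, extending separations known for read-once and for oblivious programs.

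## 1 Introduction

Two kinds of logical explanation have drawn particular attention in the study of classifiers. A *sufficient reason* is a minimal part of an instance that guarantees its class (Shih, Choi, and Darwiche 2018). A *necessary reason*, or contrastive explanation, is a minimal part whose change can alter the class (Ignatiev et al. 2020). They are the prime implicants and prime implicates of one formula, the *complete reason* for the decision (Darwiche and Hirth 2020; Darwiche and Ji 2022).

Darwiche and Ji (2022) gave a closed form for the complete reasons of decision graphs, and an output polynomial algorithm for their shortest necessary reasons. Both results rest on the weak test-once property, which lets a graph return to a feature and refine what it knows about it. Every decision tree has this property once its infeasible branches are removed. The property has since been used as a compilation target for random forests (Ji and Darwiche 2026).

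Sharing subgraphs can destroy the property. Consider a lender who rejects applicants that have no guarantor and an income of at most 30. All other applicants reach one shared subgraph, which accepts them if they own a house or have an income above 60. Every path of this graph is followed by some applicant. Yet the test against 60 is reached with two different sets of possible incomes.

Take a rejected applicant with no guarantor ($g$), no house ($h$) and an income of 20 ($i$). Reading the complete reason off the graph gives
$$\Gamma=(g\vee(h\wedge i))\wedge(i\vee(h\wedge i)).$$
This formula is monotone, but its second disjunction mentions $i$ on both sides. Adding up lengths at disjunctions, as is valid under ∨-decomposability, suggests that two features must change. In fact $\{i\}$ is a necessary reason.

There are two natural ways to improve on the results of Darwiche and Ji. One is to extend them to graphs like this one. We show that the required formulas can have exponential size, and we determine how well shortest necessary reasons can still be approximated.

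The other is to make the weak property unnecessary, by converting graphs to a form with few repeated tests. We show that this fails for trees under a very liberal reading of "few": no constant number of tests per feature, even on average over the features, can be achieved with polynomial size. This requires a new argument, as the standard lower bounds for general branching programs cannot apply to a function that has a small decision tree. All proofs appear in the appendix.

## 2 Decision Graphs and Their Reasons

Each feature has a finite set of *states*. A *term* is a set of states of distinct features, and an *instance* is a term that covers all features. We write $\delta[X]$ for the state of $X$ in instance $\delta$. We write $\delta\triangleleft\gamma$ for the instance obtained by overwriting $\delta$ with the states in term $\gamma$. Logarithms are base 2.

A *decision graph* is a rooted acyclic graph whose leaves are labeled with classes. An internal node tests a feature. It has at least two outgoing edges, labeled with disjoint, nonempty sets of states of that feature. Every instance that reaches the node must find its state on one of these edges. A *threshold test* has the form $X\le t$ for a feature with ordered states. Tests on *nominal* features may split the states arbitrarily. We write $|G|$ for the number of edges of $G$.

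**Definition 1.** A decision graph is *weak test-once* if, on every path, the first test of a feature partitions all its states and each later test partitions the label taken at the previous test of that feature. It is *feasible* if every path from the root to a leaf is followed by some instance. Its *depth* is the largest number of tests made on any instance.

Weak test-once graphs are feasible. So is any graph obtained from a feasible tree by merging identical subtrees.

An NNF is a circuit of conjunctions and disjunctions over literals and constants. It is *∨-decomposable* if disjuncts never share features, and a *DNNF* if conjuncts never do. It is *monotone* if its literals are states, with at most one state occurring per feature. We use three results of Darwiche and Ji (2022).

- **(R1)** An instance $\delta'$ satisfies the complete reason for $\delta$ iff all instances that contain $\delta\cap\delta'$ have the class of $\delta$ (their Proposition 9).
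- **(R2)** For a weak test-once graph $G$, every complete reason has a monotone, ∨-decomposable NNF of size $O(|G|)$ (their Propositions 7 and 8).
- **(R3)** By deleting edges from a monotone, ∨-decomposable NNF, one obtains an NNF of the same kind whose prime implicates are the shortest implicates of the original (their Proposition 13).

## 3 The Complete Reasons for Feasible Graphs

We first note what survives when only feasibility is required. The next result restates, as a closed form, the evaluation procedure that Huang et al. (2021) use to explain such graphs.

**Proposition 1.** Let $G$ be a feasible decision graph and $\delta$ an instance. Let $\Gamma[u]=\top$ at leaves that have the class of $\delta$, and $\Gamma[u]=\bot$ at other leaves. If node $u$ tests $X$ and has edges labeled $S_j$ to nodes $u_j$, let
$$\Gamma[u]=\bigwedge_j(\Gamma[u_j]\vee\ell_j),$$
where $\ell_j=\delta[X]$ if $\delta[X]\notin S_j$, and $\ell_j=\bot$ otherwise. Then the NNF at the root is the complete reason for $\delta$.

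Monotonicity and linear size therefore survive. To see what happens to ∨-decomposability, we use the following construction.

**Definition 2.** A *choice system of order $r$* is a sequence of groups. Each group is a nonempty list of options, each option is a set of items, and each item occurs in at most $r$ groups. A *selection* picks one option per group. Its *cost* is the size of the union of the picked options.

The graph of a choice system has a feature with states $1,\dots,r+1$ for each item. It also has a *selector* feature with states $1,2$ for each option. The graph processes the groups in order.

1. It tests the selectors of the current group in turn, and picks the first option whose selector exceeds 1. If there is none, it rejects.
2. For each item $X$ of the picked option, it rejects if $X\le\rho$. Here $\rho$ is the rank of the current group among the groups in which $X$ occurs.
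3. It moves to the next group, whose start node is shared by all options. After the last group it accepts.

**Proposition 2.** The graph of a choice system is feasible and has size linear in the system. For the rejected instance in which all features have state 1, the necessary reasons correspond one-to-one to the selections. Each consists of the states of the selectors and items of the picked options.

Finding a cheapest selection is a special case of the minimum label path problem (Hassin, Monnot, and Segev 2007). Systems of order two already give the following unconditional bound.

**Proposition 3.** There is an infinite family of feasible decision graphs $G$, with threshold tests on features that have at most three states, such that for some instance every ∨-decomposable NNF for the complete reason has size $2^{\Omega(|G|)}$. Every equivalent weak test-once graph also has size $2^{\Omega(|G|)}$.

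Darwiche and Ji obtain the weak test-once property for numeric features by discretizing along thresholds. This works for trees. Proposition 3 shows that no conversion of subexponential size achieves it for all feasible graphs. Three states is the smallest possible number, since feasible graphs over binary features are test-once.

The next result shows that the difficulty is not specific to NNFs, and measures it exactly.

**Proposition 4.** Let $d\ge3$ be fixed, and consider feasible decision graphs whose features have at most $d$ states. A necessary reason that is at most $d-1$ times as long as a shortest one can be found in polynomial time, whenever one exists. For every $\varepsilon>0$, achieving the factor $d-1-\varepsilon$ is NP-hard, even if all tests are threshold tests.

## 4 The Depth of Small Decision Graphs

A test-once graph over $n$ features has depth at most $n$, while a weak test-once graph can be far deeper. We next ask how much of this depth can be removed. A standard heavy-path argument removes most of it for trees.

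**Proposition 5.** Every decision tree with $s$ nodes over $n$ features has an equivalent decision graph with $O(ns^2)$ nodes and depth at most $n\log s$.

We will show that the factor $\log s$ cannot be replaced by a constant.

### A Tree That Follows Pointers

Take $n$ nominal features with $n^{12}$ states each, and a set of $R=n^3$ *keys*.

**Definition 3.** A *table* assigns to each key $v$ and state $x$ either a blank or a key $w$. In the second case we say that $x$ is a *$v$-match* that *points to* $w$.

Given a table, a first key and an integer $k$, the tree $T_k$ works in $4k+1$ rounds. A round with key $v$ tests the features in a fixed order, branching on the table entry for $v$ and the observed state. At the first $v$-match the round ends, and the next round uses the key to which the match points. If a round finds no match, the tree rejects. If all rounds find one, it accepts.

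Removing infeasible branches and redundant tests makes $T_k$ weak test-once. By (R2), all its decisions then have small, monotone, ∨-decomposable complete reasons.

**Proposition 6.** There is an absolute constant $c_*$ such that the following holds for all integers $k\ge1$ and $c\ge c_*k$. Let $\log n=8k\,2^{8k}c$. For a suitable table and first key, $T_k$ has at most $n^{16k+5}$ nodes, and every equivalent decision graph of depth at most $kn$ has more than
$$n^{c/k}\ \ge\ n^{2^{-12k}\log n}$$
nodes.

The graph in this statement need not be feasible. It may choose its tests adaptively, split states in any way, and test a single feature any number of times. For constant $k$ and a tree with $s$ nodes, the bound is $s^{\Omega(\log s)}$. Letting $k$ grow gives the following.

**Corollary 1.** There is an infinite family of weak test-once decision trees, with $s$ nodes over $n$ nominal features of $n^{12}$ states, such that every equivalent decision graph of depth at most $\frac1{14}n\log\log s$ has size $s^{\omega(1)}$.

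The proof of Proposition 6 cuts a computation into $4k$ phases of $n/4$ tests, and cuts the phases into much shorter windows. An adversary maintains an instance that has no match for the current key. It also maintains a block of $O(\log n)$ features that can be rewritten to create a match without changing the node that the graph has reached. Three facts let it keep such a block for another phase, at the price of one round.

- A block holds $\Theta(\log^2 n)$ bits, which is more than a few nodes of a small graph can record. A block that is tested in few windows can therefore be rewritten in many ways.
- Blocks that are tested in different windows can be rewritten independently. The next key can therefore be chosen after the possible rewritings of the next block have been fixed.
- A phase misses a random block with inverse polynomial probability. This exceeds the probability that the chosen key is unsuitable for the block.

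Grouping features by the windows that test them goes back to Okol'nishnikova (1993), Borodin, Razborov, and Smolensky (1993) and Ajtai (2002). The third fact is the idea of cell sampling (Panigrahy, Talwar, and Wieder 2010). The tree is a form of pointer chasing (Nisan and Wigderson 1993).

### Determinism and Nondeterminism

Decision graphs are deterministic multiway branching programs, and depth corresponds to length. A nondeterministic program can guess a leaf of $T_k$ and verify, in one pass over the features, that the instance reaches it. This gives the following.

**Corollary 2.** For every constant $k$, there are functions of $n$ variables, each with $n^{12}$ values, with two properties. The function and its complement have unambiguous, nondeterministic, oblivious, read-once branching programs with polynomially many nodes. Every deterministic branching program of length $kn$ for the function has $n^{\Omega(\log n)}$ nodes.

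Jukna et al. (1999) separated the analogues of P and NP ∩ coNP for read-once programs. Beame, Liew, and Pătraşcu (2015) did so for *oblivious* programs of length $o(n\log\log n)$, whose order of tests is independent of the input, using the low bit of the median. They observed that the existing methods for general programs, such as those of Ajtai (2002) and Beame, Jayram, and Saks (2001), also bound nondeterministic programs for the function or its complement. Those methods cannot give such a separation, and they left the non-oblivious case open. Corollary 2 gives the separation for unrestricted programs of linear length. It uses a different function, and does not settle their conjecture about the median.

## 5 Conclusion

We studied two ways of moving away from the weak test-once property. Relaxing it to feasibility preserves small monotone complete reasons. It can, however, make ∨-decomposable ones exponential, and with $d$ states per feature it costs exactly a factor $d-1$ in the length of necessary reasons found in polynomial time, unless P = NP. Tightening it to linear depth can force superpolynomial size even for trees.

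The depth bound is quasi-polynomial rather than exponential. It uses nominal features with polynomially many states, and a table obtained by the probabilistic method. We do not know whether it holds for threshold trees. We also do not know where, between $n\log\log s$ and $n\log s$, the depth needed for polynomial size lies.

## Appendix: Proofs

**Proof of Proposition 1.** Call a path *adverse* if it leads from the root to a leaf whose class differs from that of $\delta$. Its *clause* consists of the states of $\delta$ that are excluded by some edge of the path. By distributivity, the NNF is equivalent to the conjunction of the clauses of all adverse paths. An instance $\delta'$ therefore falsifies it iff some adverse path excludes no state of $\delta\cap\delta'$.

Suppose such a path exists. By feasibility, some instance $\eta$ follows it. Then $\eta\triangleleft(\delta\cap\delta')$ also follows it, contains $\delta\cap\delta'$, and has a different class from $\delta$. Conversely, an instance of a different class that contains $\delta\cap\delta'$ follows such a path. The claim follows from (R1). ∎

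**Proof of Proposition 2.** The size bound is immediate. Each selector is tested at most once on a path. The thresholds used for an item increase along a path and lie in $\{1,\dots,r\}$, and the path continues only when a threshold is exceeded. Both outcomes of every test are therefore consistent with the earlier ones, so the graph is feasible.

The adverse paths correspond to the selections. The clause of a path consists of the states of the picked selectors and items. Different selections have different sets of selectors, all of the same size, so no clause subsumes another. These clauses are therefore the prime implicates of the complete reason. ∎

**Proof of Proposition 3.** Bova et al. (2014, Theorems 1 and 4) give an infinite family of graphs $(V,E)$ of degree three for which every DNNF for $\bigwedge_{\{a,b\}\in E}(z_a\vee z_b)$ has size $2^{\Omega(|V|)}$.

Build a choice system of order two as follows. Each vertex $a$ has a group with two options. The option *in* consists of the items $(a,e)$ for the edges $e$ at $a$. The option *out* consists of equally many items that occur nowhere else. Each edge $e=\{a,b\}$ has a group with the options $\{(a,e)\}$ and $\{(b,e)\}$. The resulting decision graph $G$ has size $O(|V|)$.

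The cost of a selection is $2|E|$ plus the number of edges that pick an *out* endpoint. Hence the sets of *in* vertices of the cheapest selections are exactly the vertex covers.

Consider a ∨-decomposable NNF for the complete reason in Proposition 2. We transform it without increasing its size.

1. Restrict each feature to states 1 and 2. The result is a Boolean NNF for a function that is monotone in the literals $X=1$.
2. Replace the negations of these literals by $\bot$. This preserves the function, by the dual of Proposition 6 of Bova et al. (2014), which says that negative literals can be replaced by $\top$ in a DNNF for a monotone function.
3. Apply (R3), which keeps the clauses of the cheapest selections.
4. Replace all literals by $\bot$, except the literal $y_a$ of the *in* selector of each vertex $a$.

We obtain a ∨-decomposable NNF for $\bigwedge_K\bigvee_{a\in K}y_a$, where $K$ ranges over the vertex covers. Negating it and writing $z_a$ for $\neg y_a$ gives a DNNF for $\bigvee_K\bigwedge_{a\in K}z_a$. This is equivalent to the CNF above, which proves the first claim. The second follows from (R2). ∎

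**Proof of Proposition 4.** In a feasible graph, each test strictly shrinks the set of states that are consistent with the path so far. A feature is therefore tested at most $d-1$ times on a path.

Give weight 1 to the edges that exclude a state of $\delta$, and weight 0 to the others. The weight of an adverse path lies between the length of its clause and $d-1$ times that length. Every necessary reason is the clause of an adverse path. The clause of a lightest adverse path is thus an implicate within a factor $d-1$ of the shortest. We make it prime by dropping states one at a time, checking each candidate by evaluating the monotone NNF of Proposition 1.

For hardness, we use Label Cover (Arora et al. 1998; Raz 1998). An input is a bipartite graph $(A,B,E)$ in which all vertices of $B$ have equal degree, together with a map $\pi_e$ from left labels to right labels for each edge. A labeling satisfies $e=(a,b)$ if $\pi_e$ sends the label of $a$ to that of $b$. For every $\theta>0$ there are constant-size label sets for which it is NP-hard to distinguish two cases: some labeling satisfies all edges, or every labeling satisfies at most a $\theta$ fraction of them.

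Let $r=d-1$. Following the multi-prover idea of Feige (1998), call an ordered $r$-tuple of edges at a common vertex of $B$ a *star*, with repetitions allowed. Duplicate all stars equally often, so that their number $m$ is at least $|A|/\theta$.

The items are the pairs of a star and a right label. Each $a\in A$ has a group with one option per left label $\alpha$. This option contains the item $(\sigma,\pi_e(\alpha))$ whenever $e$ is an edge of star $\sigma$ incident to $a$. The choice system has order $r$ and polynomial size.

If all edges can be satisfied, some selection has cost $m$. Some necessary reason then has length $|A|+m\le(1+\theta)m$.

In the other case, fix any selection. Let $p_{b,\beta}$ be the fraction of edges at $b$ whose selected left label is mapped to $\beta$. Two given positions of a random star yield the same right label with probability
$$\mathbb E_b\sum_\beta p_{b,\beta}^2\ \le\ \mathbb E_b\max_\beta p_{b,\beta}\ \le\ \theta.$$
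The cost is therefore at least $(r-r^2\theta)m$. For small $\theta$, the ratio between the two cases exceeds $r-\varepsilon$. ∎

**Proof of Proposition 5.** The graph keeps a current tree node, initially the root. Consider the path that starts there and always moves to a child with the most leaves below it.

The graph tests each feature once. Meanwhile it remembers the earliest edge leaving this path whose label contains an observed state. After the pass, this is the edge by which the instance leaves the path. If there is no such edge, the instance reaches the leaf at the end of the path.

Leaving the path at least halves the number of leaves below the current node, so $\log s$ passes suffice. A node of the graph records the current tree node, the position in the pass and the remembered edge. ∎

We now turn to Proposition 6. A set of states *serves* a pair of keys $(v,w)$ if it contains exactly one $v$-match, this match points to $w$, and it contains no $w$-match. A key $v$ is *good* for a set of terms if, for more than $R/2$ keys $w$, one of the terms serves $(v,w)$.

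**Lemma 1.** For every sufficiently large power of two $n$, there is a table with the following properties.

- **(H1)** Each state is a match for at most $R/(4n)$ keys.
- **(H2)** If $1\le m\le\log n$ and $\mathcal Y$ is a set of more than $n^{6m}$ terms of length $m$, then all but at most $R/\sqrt n$ keys are good for $\mathcal Y$.

**Proof of Lemma 1.** Make each entry a match independently with probability $\lambda=1/(8n)$, and let each match point to a uniformly random key. There are $n^{13}$ states. By a Chernoff bound, (H1) fails with probability at most $n^{13}e^{-n^2/24}$.

Let $M=n^5$. We show that the following also holds with probability $1-o(1)$.

- **(H3)** Take any $M$ disjoint, nonempty sets of at most $\log n$ states each. Then fewer than $n^2$ keys $v$ have $R/4$ or more keys $w$ for which none of the sets serves $(v,w)$.

Fix the $M$ sets, a collection of $n^2$ keys, and a set $B_v$ of $R/4$ keys for each $v$ in the collection. Consider one set $Y$, and first reveal only which of its entries are matches.

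Each key has exactly one match in $Y$ with probability at least $\lambda/2$. So, except with probability $e^{-n/128}$, at least $n/32$ keys of the collection have exactly one match in $Y$. Each key has some match in $Y$ with probability at most $\lambda\log n\le1/16$. So, except with probability $e^{-R/48}$, at most $R/8$ keys have a match in $Y$.

Suppose both events hold, and reveal the pointers. For each of the $n/32$ keys $v$, independently and with probability at least $1/8$, its match points to a key of $B_v$ that has no match in $Y$. Hence $Y$ serves no pair $(v,w)$ with $v$ in the collection and $w\in B_v$ with probability at most
$$e^{-n/128}+e^{-R/48}+e^{-n/256}\le e^{-n/300}.$$

These events are independent for disjoint sets. There are $e^{O(M\log^2n)}$ choices of the sets, and at most $(R\,2^R)^{n^2}\le e^{M}$ choices of the collection and the $B_v$. The union bound is $e^{O(M\log^2 n)-Mn/300}=o(1)$, which proves (H3).

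It remains to derive (H2). By the sunflower lemma (Erdős and Rado 1960), any family of more than $m!(M-1)^m$ sets of size $m$ contains $M$ sets whose pairwise intersections all equal one *core*. This applies to $\mathcal Y$, since $n^{6m}\ge(mM)^m$. Removing the core leaves $M$ disjoint, nonempty sets.

By (H1), at most $mR/(4n)\le R/8$ keys have a match in the core. Let $v$ have no match in the core and not be an exception in (H3). Then for more than $3R/4-R/8$ keys $w$, one of the $M$ sets serves $(v,w)$ and the core has no $w$-match. The corresponding term serves $(v,w)$, so $v$ is good. The remaining keys number at most $mn^2/4+n^2\le R/\sqrt n$. ∎

**Proof of Proposition 6.** We take $c_*\ge22$ large enough for Lemma 1. Put
$$c_t=4^tc\quad(0\le t\le4k),\qquad q=c_{4k},\qquad L=2^{2q},\qquad \ell=n/L.$$
Then $n=2^{8kq}$, $q\ge256$ and $q\ge k$.

Take the table of Lemma 1. By (H1) and Markov's inequality, at least half of the keys have at most $1/2$ expected matches in a uniformly random instance. By (H2), one of them is good for the $n^{12}$ one-state terms of the first feature. We use it as the first key.

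We work with $T_k$ before its infeasible branches are removed. It has at most $3(nR)^{4k+1}\le n^{16k+5}$ nodes. The instances that reach a tree node are described by a separate condition on each feature. This gives the following *mixing property*: if two instances reach a tree node, so does every instance composed of their states.

Suppose $G$ is equivalent to $T_k$, has depth at most $kn$, and has $N\le n^{c/k}$ nodes. We may assume that the edges leaving each node cover all states of its feature. Let the run of an instance stay at its leaf, so that it has exactly $kn$ steps. Cut these steps into $kL$ *windows* of length $\ell$, and group the windows into $4k$ *phases* of length $n/4$. The *checkpoints* of a run are its nodes at the window boundaries.

*Step 1: a starting instance.* For $1\le t\le4k$, a *specification of order $t$* is a tuple $(C',C,u,\Pi)$ in which

- $C'$ is a set of $c_t$ features, and $C$ is a set of at most $c_{t-1}$ features;
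- $u$ is a node of $T_k$ at which a round starts;
- $\Pi$ is a set of at most $2k$ pairs of nodes of $G$.

Its *fiber* at an instance $\delta$ consists of the terms $\gamma$ that assign a state to each feature of $C'$ and satisfy two conditions.

- **(F1)** For each $(a,b)\in\Pi$, running $G$ on $\delta\triangleleft\gamma$ from node $a$ for $\ell$ steps ends at $b$ and tests no feature of $C$.
- **(F2)** The instance $\delta\triangleleft\gamma$ reaches $u$ in $T_k$, and $\gamma$ has no match for the key of $u$.

Call $\delta$ *$t$-thin* if, for some specification of order $t$, the fiber at $\delta$ contains $\delta$'s own term over $C'$ and has at most $n^{6c_t}$ terms.

A fiber does not depend on the states that $\delta$ gives to $C'$. One specification therefore makes at most a fraction $n^{6c_t}/n^{12c_t}$ of all instances thin. Since $16k+6\le c\le c_t/4$, the number of specifications is at most
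$$n^{c_t}(n+1)^{c_t/4}\,n^{16k+5}\,(N^2+1)^{2k}\ \le\ n^{3c_t/2}\,n^{5c}\ \le\ n^{3c_t}.$$
So at most a fraction $n^{-3c_t}$ of the instances are $t$-thin.

At most $(n^{13}+1)^{c_t/12}\le n^{2c_t}$ instances lie within Hamming distance $c_t/12$ of a given one. The fraction of instances within that distance of a $t$-thin instance is thus at most $n^{-c_t}$. These fractions sum to less than $1/2$, while at least half of all instances have no match for the first key.

We can therefore fix an instance $\delta_0$ that has no match for the first key and, for every $t$, has distance more than $c_t/12$ from all $t$-thin instances.

*Step 2: the invariant.* For $0\le t\le4k$, a *$t$-configuration* is an instance $\delta$ and a set $C$ of at most $c_t$ features with the following properties.

- **(C1)** $\delta$ differs from $\delta_0$ in at most $c_0+\dots+c_{t-1}$ features.
- **(C2)** In $T_k$, the instance $\delta$ reaches a node $u$ that starts round $t+1$, and $\delta$ has no match for the key $v$ of $u$.
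- **(C3)** During the first $t$ phases of the run of $\delta$, features of $C$ are tested in at most $2k$ windows.
- **(C4)** For more than $R/2$ keys $w$, there is a term $\gamma_w$ over $C$ that serves $(v,w)$, such that $\delta\triangleleft\gamma_w$ reaches $u$ and has the same checkpoints as $\delta$ through the end of phase $t$.

By our choice of the first key, $\delta_0$ and the first feature form a 0-configuration.

No $4k$-configuration can exist. In one, $T_k$ would reject $\delta$ by (C2) and accept $\delta\triangleleft\gamma_w$ by (C4). Yet both runs in $G$ would end at the same leaf.

It therefore suffices to turn a $t$-configuration $(\delta,C)$ with $t<4k$ into a $(t+1)$-configuration. Put $m=c_{t+1}\le q$.

*Step 3: a random block.* The *pattern* of a feature is the set of windows, within the first $t$ phases, in which the run of $\delta$ tests it. Let $\Lambda$ be the set of features whose pattern has at most $2k$ windows. The run makes at most $kn$ tests, so $|\Lambda|\ge n/2$.

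Partition $\Lambda$ by pattern into at most $(kL+1)^{2k}\le2^{6kq}$ classes. Pick a class with probability proportional to its size, and draw $m$ features from it independently and uniformly. Let $C'$ be the set of drawn features and $P'$ their common pattern. We need three estimates.

- **(a)** Two draws coincide with probability at most $\binom m2 2^{6kq}/|\Lambda|\le q^22^{-2q}\le2^{-q}/4$.
- **(b)** Each draw is uniform on $\Lambda$. So $C'$ meets any given set of at most $5k\ell$ features with probability at most $10kq/L\le2^{-q}/4$.
- **(c)** If $W$ has at most $n/4$ features, then by convexity $C'$ avoids $W$ with probability at least $(1-|W\cap\Lambda|/|\Lambda|)^m\ge2^{-q}$.

Let $P$ be the set of windows in (C3). Let $Z$ consist of $C$ and all features that the run of $\delta$ tests in the windows of $P$. Call the draw *admissible* if its features are distinct and avoid $Z$.

For an admissible draw, $P'$ is disjoint from $P$, because every window of $P'$ tests the features of $C'$. Let $\Pi$ contain the pairs of checkpoints of $\delta$ at the start and end of each window of $P'$. Let $\Phi(C')$ be the fiber of $(C',C,u,\Pi)$ at $\delta$.

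This fiber contains $\delta$'s own term over $C'$. Indeed, (F1) holds since $P'$ is disjoint from $P$, and (F2) follows from (C2). By (C1), $\delta$ has distance less than $c_t/3=m/12$ from $\delta_0$, so it is not $(t+1)$-thin. Hence $|\Phi(C')|>n^{6m}$. By (H2), at most $R/\sqrt n$ keys fail to be good for $\Phi(C')$.

*Step 4: the next key and the next block.* Call a key $w$ *risky* if, with probability more than $2^{-q}/4$, the draw is admissible and $w$ is not good for $\Phi(C')$. By Markov's inequality, at most $4\cdot2^qR/\sqrt n\le R/4$ keys are risky. By (H1), at most $R/4$ keys have a match in $\delta$. So (C4) provides a key $w$ of neither kind.

Put $\delta'=\delta\triangleleft\gamma_w$. This instance reaches $u$, and its only $v$-match points to $w$. It therefore reaches a node $u'$ that starts round $t+2$ with key $w$. Neither $\delta$ nor $\gamma_w$ has a $w$-match, so $\delta'$ has none.

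Now consider the run of $\delta'$. Let $Z'$ be the set of features that it tests in the windows of $P$, and $W$ the set that it tests in phase $t+1$. We have $|Z\cup Z'|\le q+4k\ell\le5k\ell$ and $|W|\le n/4$. Neither $w$, $Z'$ nor $W$ depends on the draw.

By (c), the draw avoids $W$ with probability at least $2^{-q}$. By (a), (b) and the choice of $w$, each of the following events has probability at most $2^{-q}/4$:

- two draws coincide;
- the draw meets $Z\cup Z'$;
- the draw is admissible and $w$ is not good for its fiber.

We can therefore fix an admissible $C'$ that avoids $Z'$ and $W$ and for which $w$ is good for $\Phi(C')$.

*Step 5: $(\delta',C')$ is a $(t+1)$-configuration.* Property (C1) holds since only features of $C$ were changed. Property (C2) was shown in Step 4.

Through phase $t$, the runs of $\delta$ and $\delta'$ have the same checkpoints. They coincide in each window outside $P$, since such a window tests no feature of $C$. The run of $\delta'$ tests no feature of $C'$ in the windows of $P$ or in phase $t+1$. During its first $t+1$ phases, it thus tests features of $C'$ only in the windows of $P'$. This proves (C3).

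For (C4), take any $\gamma\in\Phi(C')$. We show, window by window, that $\delta'\triangleleft\gamma$ has the checkpoints of $\delta'$ through phase $t+1$.

- In a window outside $P'$, the run of $\delta'$ tests no feature of $C'$. The two runs therefore coincide.
- In a window of $P'$, condition (F1) says that $\delta\triangleleft\gamma$ moves from the first checkpoint to the second without testing a feature of $C$. The instance $\delta'\triangleleft\gamma$ differs from $\delta\triangleleft\gamma$ only on $C$, so it does the same.

In $T_k$, both $\delta'$ and $\delta\triangleleft\gamma$ reach $u$, the latter by (F2). By the mixing property, so does $\delta'\triangleleft\gamma$. The term $\gamma$ has no $v$-match and $C'$ is disjoint from $C$. The only $v$-match of $\delta'\triangleleft\gamma$ is therefore the one in $\gamma_w$, and this instance reaches $u'$.

Finally, $w$ is good for $\Phi(C')$. So for more than $R/2$ keys $w'$, some such $\gamma$ serves $(w,w')$. This proves (C4).

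By induction a $4k$-configuration exists, which contradicts Step 2. Hence $N>n^{c/k}$. The second form of the bound follows from $c/k=\log n/(8k^22^{8k})$ and $8k^2\le2^{4k}$. ∎

**Proof of Corollary 1.** Apply Proposition 6 with $c=2^{5k}$ and large $k$. Let $s\le n^{16k+5}$ be the number of nodes of the tree after it is made weak test-once. Then
$$\log s\le(16k+5)\,8k\,2^{13k}\le2^{14k},$$
so $\frac1{14}n\log\log s\le kn$. Every equivalent graph of at most this depth has more than $n^{c/k}\ge s^{2^{5k}/(21k^2)}$ nodes. The exponent tends to infinity with $k$. ∎

**Proof of Corollary 2.** Use the function computed by $T_k$. For either class, a nondeterministic program guesses a leaf of that class. It then tests the features once each, in a fixed order, against the conditions for reaching this leaf. The program has $O(n^{16k+6})$ nodes and at most one accepting path per instance. The lower bound is Proposition 6. ∎
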